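# A Complete Calculus for Smooth Approximate Identification under Weak Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus decides whether a causal effect can be computed exactly from nonexperimental data. We determine how accurately the effect can be computed by a smooth formula when hidden confounding is weak. Consider a causal Bayesian network with finite state spaces and a positive observed distribution, in which unobservable parents change the probabilities of each observable variable by a factor of at most $1+\varepsilon$. The *order* of an effect is the largest $k$ such that, for all state spaces, some smooth function of the observed distribution approximates the effect with error $O(\varepsilon^k)$. We present a calculus of resampling formulas and prove that it is sound and complete for every graph and every $k$. The order is computable. Every attainable finite order is attained by one rational formula whose error constant does not depend on the state spaces. The order is infinite exactly when the do-calculus identifies the effect. For networks in which unobservable variables have no observable parents, we also give a complete polynomial-time graphical criterion for removing the leading term of the bias.

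## 1 Introduction

The subject of this paper is what a causal graph says about an effect that it does not identify.

The exact problem is settled. Pearl introduced the three rules of the do-calculus [Pearl, 1995], and Tian and Pearl developed identification methods based on c-components [Tian and Pearl, 2002]. The resulting algorithm and the three rules were proved complete in [Shpitser and Pearl, 2006] and, for general causal Bayesian networks, in [Huang and Valtorta, 2006a, Huang and Valtorta, 2006b]. Completeness fails for arbitrary collections of marginal data [Kivva et al., 2026]. Here we keep the classical setting of one observed joint distribution.

These theorems give the same answer whether confounding is strong or barely present. Sensitivity analysis instead bounds the influence of hidden variables [Rosenbaum, 1987, Tan, 2006], and it has been developed for general linear models in [Cinelli et al., 2019]. Approximate identification is studied in [Jiang et al., 2023] for a confounded treatment and outcome, and sufficient conditions for several causal quantities are given in [Li et al., 2026]. For given state spaces and data, sharp bounds can be found by polynomial programming [Zhang et al., 2022, Duarte et al., 2024]. It is also known from particular graphs that some biases, such as M-bias, are of higher order than others [Greenland, 2003, Ding and Miratrix, 2015]. To our knowledge, no earlier method determines the best attainable order of bias in an arbitrary graph.

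An example shows what can be gained. Take $X\to Z\to W\to Y$, with one hidden cause of $X$ and $Y$ and another of $Z$ and $Y$. The effect $P_x(y)$ is not identifiable. If each hidden influence has size $\varepsilon$, the bias of $P(y|x)$ can be of order $\varepsilon^2$. But with $g(x,w)=\sum_z P(z|x)P(y|x,z,w)$, we have

$$P_x(y)=P(y|x)-\sum_w P(w|x)\Big[g(x,w)-\sum_{x'}P(x')g(x',w)\Big]+O(\varepsilon^3),\tag{1}$$

and in the worst case no function of the observed distribution improves the exponent 3.

We treat this problem for all graphs and all orders, with finite state spaces and the notion of weak confounding in Definition 1. Theorem 1 says that smooth functions can achieve error $O(\varepsilon^k)$ on all state spaces if and only if a finite linear system built from the graph has a solution. Each solution is itself a formula with that error. Theorem 2 shows that the best order is computable, and that do-calculus identification is the case of infinite order. Theorem 3 gives a graphical criterion for error $O(\varepsilon^3)$ when all hidden influences have size $\varepsilon$ and unobservable variables have no observable parents. The impossibility statement in Theorem 1 concerns smooth functions. Those in Theorems 2 and 3 hold for all functions.

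Section two fixes definitions and notation. Section three reviews exact identification and expands a network in moments. We present the calculus in section four and prove its completeness in section five. Graphical criteria and examples are in section six, and section seven concludes.

## 2 Definitions and Notations

A *model* consists of a DAG $G$ on observable variables $N$ and unobservable variables $U$, with a conditional distribution for each variable given its parents. We write $n=|N|$. All state spaces are finite, and each observable variable $V$ has a state space $\mathcal X_V$ with at least two elements. The unobservable state spaces may have any finite size. A configuration of $N$ is written $x$, and we always require $P(x)>0$. For $A\subseteq N$, let

$$Q[A](x)=\sum_u\prod_{V\in A}P(x_V|pa(V))\prod_{U_i\in U}P(u_i|pa(U_i)).\tag{2}$$

The observed distribution is $P=Q[N]$. We fix disjoint sets $T,S\subseteq N$. The causal effect $P_T(S)$ is the family of numbers

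$$P_t(s)=\sum_{x:\,x_T=t,\ x_S=s}Q[N\setminus T](x).\tag{3}$$

Following [Huang and Valtorta, 2006b], $DUP(V)$ is the set of unobservable nodes with a directed path to $V$ whose internal nodes are all unobservable. Let $Op(V)$ be the set of observable parents of $V$. Let $Ep(V)$, the set of *extended parents*, consist of the observable parents of nodes in $\{V\}\cup DUP(V)$. These notations extend to sets by union.

Distinct observable variables $V,V'$ are *linked* if $DUP(V)\cap DUP(V')\ne\emptyset$. A *cluster* is a nonempty subset of $N$ that is connected by links among its own members. The *components* of $A\subseteq N$ are its maximal clusters. They are the observable parts of the c-components of the subgraph on $A\cup DUP(A)$. Two clusters are *separated* if they are disjoint and no link joins them. For a cluster $B$, we put $B^+=B\cup Ep(B)$, and we call the members of $B\setminus Ep(B)$ the *heads* of $B$.

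We allow hidden influences of different sizes. Fix integer *weights* $w(V)\ge0$ for $V\in N$. We require that no two variables of weight 0 are linked, and that $Ep(V)=Op(V)$ whenever $w(V)=0$. The basic case $w\equiv1$ is allowed in every graph. Put $w(A)=\sum_{V\in A}w(V)$. The *cost* of a cluster is $\|B\|=\max(1,w(B))$.

**Definition 1** Let $0<\varepsilon\le1$. A model is *$\varepsilon$-weak* if every $V\in N$ with $w(V)>0$ satisfies

$$P(x_V|x_{Op(V)},u)\le(1+\varepsilon^{w(V)})\,P(x_V|x_{Op(V)},u')\tag{4}$$

for all $x$ and all values $u,u'$ of the unobservable parents of $V$.

Edges between observable variables are unrestricted, as are the mechanisms of the unobservable variables. A variable of weight 0, such as an outcome, may depend arbitrarily on its unobservable parents.

**Definition 2** Let $k\ge1$ be an integer. The effect $P_T(S)$ is *identifiable to order $k$* if the following holds for all observable state spaces and all $t,s$. There is a $C^k$ function $\psi$ on the open simplex of positive distributions such that

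$$|\psi(P)-P_t(s)|\le C\varepsilon^k$$

for all $\varepsilon$ and all $\varepsilon$-weak models with $P$ in any given compact subset of that simplex. The constant $C$ may depend on the subset. The *order* of the effect is the supremum of such $k$.

The definition places no restriction on how $\psi$ is found, and $\psi$ may be chosen anew for each choice of state spaces.

## 3 Exact Identification and the Moment Expansion

Let $D$ be the set of variables in $N\setminus T$ that belong to $S$ or have a directed path to $S$ avoiding $T$. Adapting the term of [Shpitser and Pearl, 2006], we call a pair of clusters $F'\subsetneq F$ a *hedge* if $F'$ is a component of $D$ and every variable of $F$ reaches $F'$ by a chain of extended-parent edges inside $F$. The published result that we use is the following.

**Theorem** [Huang and Valtorta, 2006b, sections 4 and 5] *We have $P_t(s)=\sum_{x_{D\setminus S}}Q[D]$. The identification algorithm either stops at a hedge, in which case the effect is not identifiable, or returns an exact expression for $P_T(S)$. The expression is derivable in the do-calculus and is built from observed probabilities by sums, products and quotients.*

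A family of *reference kernels* $K$ consists of positive conditional distributions $K_V(x_V|x_{Ep(V)})$, one for each $V\in N$. We call them *base kernels* if each $K_V$ conditions only on $Op(V)$. The *observed kernels* $\hat K_V=P(x_V|x_{Op(V)})$ are base kernels.

Let $E_V$ be the operator that averages a function of $x$ over $x_V$ with weights $K_V$, holding the other coordinates fixed. For a cluster $B$, let

$$\mathcal W_B(K)=\{f:\ f\text{ depends only on }x_{B^+},\ \ E_Vf=0\text{ for every head }V\text{ of }B\}.$$

No head is an extended parent of another, so the operators $E_V$ of the heads commute. The product $\prod_{V\text{ head}}(I-E_V)$ projects the functions of $x_{B^+}$ onto $\mathcal W_B(K)$.

Given a model, put $\xi_V=P(x_V|pa(V))/K_V-1$, and define the *moments*

$$m_A(x)=\sum_u\prod_{V\in A}\xi_V\prod_{U_i\in U}P(u_i|pa(U_i)),\qquad m_\emptyset=1.\tag{5}$$

The next lemma expresses the two lemmas of [Tian and Pearl, 2002] in terms of moments. It has the form of a polymer expansion [Kotecký and Preiss, 1986].

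**Lemma 1** *For any reference kernels,*

$$Q[A]=\prod_{V\in A}K_V\sum_{A'\subseteq A}m_{A'}.\tag{6}$$

*Moreover, $m_A$ is the product of the $m_B$ over the components $B$ of $A$, and $m_B\in\mathcal W_B(K)$ for every cluster $B$.*

*Proof*: Substituting $K_V(1+\xi_V)$ in (2) and expanding gives (6).

For fixed $x$, the unobservable variables form a Bayesian network. The set $DUP(B)$ contains all its own unobservable parents, and its distribution depends only on $x_{Ep(B)}$. The sets $DUP(B)$ of distinct components of $A$ are disjoint, so they are independent. This gives the product formula and shows that $m_B$ depends only on $x_{B^+}$.

If $V$ is a head of $B$, then $x_V$ enters $m_B$ only through $\xi_V$, and $\sum_{x_V}K_V\xi_V=0$. □

**Lemma 2** *In an $\varepsilon$-weak model, the moments relative to $\hat K$ satisfy $|m_B|\le C\varepsilon^{\|B\|}$, where $C$ depends only on $n$.*

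*Proof*: If $w(V)>0$, then $\hat K_V$ is an average over $u$ of the probabilities in (4). Hence $|\xi_V|\le\varepsilon^{w(V)}$.

To handle weight 0, define base kernels $\bar K$ as follows. If $w(V)>0$, let $\bar K_V$ be the mechanism of $V$ at one fixed value of its unobservable parents. If $w(V)=0$, let $\bar K_V=Q[\{V\}]$. The variables of weight 0 have disjoint $DUP$ sets, so $P$ is within a factor $(1+\varepsilon)^n$ of $\prod_V\bar K_V$. Therefore $\bar K_V/\hat K_V=1+O(\varepsilon)$.

For $w(V)=0$, this gives $m_{\{V\}}=O(\varepsilon)$. It also bounds the expectation of $|\xi_V|$ over $u$ by $1+\bar K_V/\hat K_V=O(1)$. These $\xi_V$ are independent for fixed $x$, so $|m_B|\le C\varepsilon^{w(B)}$ for every cluster. Finally, a cluster of weight 0 is a singleton. □

Near zero, Lemma 1 lists all the constraints on the moments. The construction below is related to the tangent space argument of [Evans, 2018].

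**Lemma 3** *Fix observable state spaces and $\delta>0$. There is $\eta>0$ with the following property. Let $K$ be reference kernels with all entries at least $\delta$, let $0<\varepsilon\le1$, and for each cluster let $f_B\in\mathcal W_B(K)$ satisfy $|f_B|\le\eta\varepsilon^{w(B)}$. Then some model has $m_B=f_B$ for all clusters $B$. This model is $\varepsilon$-weak provided that each $K_V$ either conditions only on $Op(V)$ or is within a factor $1\pm\varepsilon^{w(V)}/8$ of uniform.*

*Proof*: We first suppose only that $|f_B|\le1$ and construct bounded functions $\xi_V$ with these moments, ignoring positivity. Bounds may depend on $G$, the state spaces and $\delta$.

Define functions $\kappa_B$ by induction on $|B|$ through

$$f_B=\sum_{\text{partitions of }B\text{ into clusters}}\ \prod_{\text{parts }B'}\kappa_{B'}.\tag{7}$$

They are bounded. They also satisfy $\kappa_B\in\mathcal W_B(K)$, because a head of $B$ is a head of its own part and does not occur in the factors of the other parts.

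For a configuration $y$ of $B^+$ and $V\in B$, let

$$g_{V,y}(x)=\mathbf 1[x_{Ep(V)}=y_{Ep(V)}]\,\big(\mathbf 1[x_V=y_V]-K_V(y_V|y_{Ep(V)})\big).$$

Then $E_Vg_{V,y}=0$. The indicators fix all coordinates in $Ep(B)$, so

$$\prod_{V\in B}g_{V,y}=c_y\prod_{V\text{ head}}(I-E_V)\,\mathbf 1_y,\qquad c_y=\prod_{V\in B\cap Ep(B)}\big(1-K_V(y_V|y_{Ep(V)})\big)\ge\delta^n.$$

It follows that $\kappa_B=\sum_y(\kappa_B(y)/c_y)\prod_{V\in B}g_{V,y}$. Let $\beta_{V,B,y}$ equal $\kappa_B(y)/c_y$ for one member $V$ of $B$, and 1 for the others.

For each pair $(B,y)$, choose a spanning tree of links on $B$. For each tree edge $\{V,V'\}$, generate a new independent fair sign at a node of $DUP(V)\cap DUP(V')$. Let each unobservable node output its signs together with the values of all its parents. Reading along fixed paths, $V$ then recovers $x_{Ep(V)}$ and all signs generated in $DUP(V)$. Let $\sigma_{V,B,y}$ be the product of the signs of $(B,y)$ on the tree edges at $V$. Put

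$$\xi_V=\sum_{B\ni V}\sum_y\beta_{V,B,y}\,g_{V,y}\,\sigma_{V,B,y}.$$

When a product of distinct $\xi_V$ is expanded, each $V$ selects a pair $(B,y)$. If a nonempty proper subset of $B$ selects $(B,y)$, then some sign occurs exactly once and the term has mean zero. The remaining terms are those in (7). So the moments are the $f_B$, and $|\xi_V|\le C$ for some $C\ge1$.

Now put $a_V=\varepsilon^{w(V)}/(8C)$ and $\eta=(8C)^{-n}$. Apply the construction to $f_B/\prod_{V\in B}a_V$, and multiply each $\xi_V$ by $a_V$. The moments are then $f_B$, and $|\xi_V|\le a:=\varepsilon^{w(V)}/8$. Thus $K_V(1+\xi_V)$, evaluated at the values that $V$ reads, is a positive conditional distribution. Under the stated proviso, changing the unobservable parents changes it by a factor of at most $((1+a)/(1-a))^2\le1+8a$. □

## 4 A Sound Calculus of Resampling Formulas

Our formulas are expectations in networks made of copies of the observable variables. Networks of copies also underlie the inflation technique [Wolfe et al., 2019], and corrections by products of residuals appear in the theory of higher order influence functions [Robins et al., 2008].

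A *type* $\tau$ is a finite list of *slots*, each labelled by an observable variable. Labels may repeat. Let $\mathcal X_\tau$ be the product of the state spaces of the slots, and let $\mathcal M_\tau$ be the space of signed measures on it. We write $\langle\mu,f\rangle$ for the integral of $f$ against $\mu$.

**Definition 3** A *diagram* of type $\tau$ is a finite DAG with nodes labelled by observable variables, together with an assignment of each slot to a node with the same label. A node labelled $V$ is of one of two kinds.

(i) A *random* node has exactly one parent labelled $V'$ for each $V'\in Op(V)$, and no other parents.

(ii) A *fixed* node has no parents. It is allowed only for $V\in T$, and there is at most one for each such $V$.

Nodes that neither carry a slot nor have a descendant carrying a slot are always deleted. Isomorphic diagrams are identified.

A diagram with $\ell$ slots has at most $\ell2^n$ nodes, since at most $2^n$ directed paths of observable variables end at a given variable. So there are finitely many diagrams of each type. Let $\mathcal D_\tau$ be the real vector space having them as a basis.

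Given base kernels $K$ and a value $t$, give each fixed node its value in $t$, and draw each random node from $K$ given its parents. The values at the slots then have a distribution on $\mathcal X_\tau$. Extending linearly gives a map $ev_K:\mathcal D_\tau\to\mathcal M_\tau$.

Two linear operations act on both measures and diagrams, and $ev_K$ commutes with each.

- *Reindexing* copies, permutes or drops slots.
- *Extension* appends a slot labelled $V$, after an existing slot has been designated for each member of $Op(V)$. On measures, the new coordinate is drawn from $K_V$ given the designated coordinates. On diagrams, the new slot is placed on a new random node whose parents are the nodes at the designated slots.

To *resample* a slot is to extend and then let the new slot replace the old one.

Let $\tau_j=(S,N,\dots,N)$ be the type with one block of slots for $S$ and $j$ blocks for $N$.

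**Definition 4** A *resampling formula* is a tuple $d=(d_0,\dots,d_{k-1})$ with $d_j\in\mathcal D_{\tau_j}$. Its value at $(P,t,s)$ is

$$\Psi_d(P)=\sum_{j<k}\big\langle ev_{\hat K}\,d_j,\ \mathbf 1_s\otimes R^{\otimes j}\big\rangle,\qquad R(x)=\frac{P(x)}{\prod_V\hat K_V(x)}-1.\tag{8}$$

This is a rational function of $P$, smooth on the positive distributions.

We now say when a formula is derivable. A *pattern* is a list $\mathbf B=(B_1,\dots,B_r)$ of clusters, with $r\ge0$ and repetitions allowed. Its cost is $\sum_i\|B_i\|$, and its type is $\tau_{\mathbf B}=(S,B_1^+,\dots,B_r^+)$.

A *grouping* of $\mathbf B$ into $j$ groups is a surjection $\alpha:\{1,\dots,r\}\to\{1,\dots,j\}$ such that $B_i$ and $B_{i'}$ are separated whenever $i\ne i'$ and $\alpha(i)=\alpha(i')$. It defines a reindexing $\alpha^*$ from $\tau_j$ to $\tau_{\mathbf B}$, which keeps the block $S$ and reads $B_i^+$ from copy number $\alpha(i)$ of $N$.

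Next we define the *target* $e_{\mathbf B}\in\mathcal D_{\tau_{\mathbf B}}$. Suppose the $B_i$ are pairwise separated and disjoint from $T$. Take one node for each observable variable, fixed for variables in $T$ and random otherwise. Then $e_{\mathbf B}$ is the diagram that places every slot on the node with its label. For all other patterns, $e_{\mathbf B}=0$. The *defect* of $d$ at $\mathbf B$ is

$$\Lambda_{\mathbf B}(d)=\sum_{j<k}\ \sum_{\text{groupings }\alpha\text{ into }j\text{ groups}}\alpha^*d_j\ -\ e_{\mathbf B}.\tag{9}$$

For measures $\mu_j\in\mathcal M_{\tau_j}$, we define $\Lambda_{\mathbf B}(\mu)$ in the same way, with $ev_Ke_{\mathbf B}$ in place of $e_{\mathbf B}$.

For a head $V$ of $B_i$, let $E_{i,V}$ resample the slot $V$ of block $B_i^+$, given the slots $Op(V)$ of that block. Its adjoint on functions is $E_V$ acting in that block. A diagram of type $\tau_{\mathbf B}$ is *barren* if it is unchanged by some $E_{i,V}$. This means that the node at that slot is random, has no children, carries no other slot, and has as parents the nodes at the slots $Op(V)$ of the block. Applying $E_{i,V}$ to any diagram produces a barren one.

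**Definition 5** A formula $d$ is *derivable at order $k$* if, for every pattern $\mathbf B$ of cost less than $k$, the defect $\Lambda_{\mathbf B}(d)$ is a linear combination of barren diagrams.

Setting the coefficient of each non-barren diagram to zero gives a finite linear system $\mathcal L_k$ in the coefficients of $d$. The system has integer entries and depends only on $G,w,T,S$ and $k$.

For example, take $X\to Y$ with a hidden common cause, $T=\{X\}$, $S=\{Y\}$ and $w\equiv1$. Let $\Gamma$ be the diagram of type $\tau_1$ with a fixed $X$ node and one random $Y$ node. Let $\Gamma'$ instead place the two $Y$ slots on two different children of the fixed node. Then $d_0=e_\emptyset$ and $d_1=\Gamma-\Gamma'$ solve $\mathcal L_2$. The system $\mathcal L_3$ has no solution. The patterns $(\{Y\})$ and $(\{X,Y\})$ have the same type and the same barren diagrams, but their targets are $\Gamma$ and $0$.

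**Lemma 4** *Let $K$ be base kernels, let $m_B$ be the moments of a model relative to $K$, and put $R=P/\prod_VK_V-1$. For all $\mu_j\in\mathcal M_{\tau_j}$,*

$$\sum_{j<k}\langle\mu_j,\mathbf 1_s\otimes R^{\otimes j}\rangle-P_t(s)=\sum_{r=0}^{nk}\frac1{r!}\sum_{\mathbf B=(B_1,\dots,B_r)}\big\langle\Lambda_{\mathbf B}(\mu),\ \mathbf 1_s\otimes m_{B_1}\otimes\dots\otimes m_{B_r}\big\rangle.\tag{10}$$

*Proof*: By Lemma 1, $R^{\otimes j}$ is the sum of $m_{A_1}\otimes\dots\otimes m_{A_j}$ over nonempty sets $A_1,\dots,A_j$, and each factor splits over components. Suppose these sets have $r$ components in total. Listing the components, each marked with the index of its set, gives a pattern and a grouping. There are $r!$ listings, and every pattern with a grouping arises exactly once in this way. This accounts for the terms $\alpha^*\mu_j$.

By (3) and (6), $P_t(s)$ is the expectation of $\mathbf 1_s\sum_{A\subseteq N\setminus T}m_A$ under $\prod_{V\notin T}K_V$ with $x_T=t$. Listing the components of $A$ accounts for the terms $ev_Ke_{\mathbf B}$. □

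**Lemma 5** (*Soundness*) *If $d$ is derivable at order $k$, then $|\Psi_d(P)-P_t(s)|\le C\varepsilon^k$ in every $\varepsilon$-weak model. The constant depends only on $G$, $k$ and $d$.*

*Proof*: Apply Lemma 4 with $K=\hat K$ and $\mu_j=ev_{\hat K}d_j$. Then $\Lambda_{\mathbf B}(\mu)=ev_{\hat K}\Lambda_{\mathbf B}(d)$. A diagram unchanged by $E_{i,V}$ contributes zero to (10), because $E_Vm_{B_i}=0$. So only patterns of cost at least $k$ remain. Every diagram evaluates to a probability distribution. By Lemma 2, each remaining term is therefore at most a constant times $\varepsilon^k$. □

## 5 Completeness of the Calculus

The Taylor coefficients of a smooth estimator are arbitrary signed measures, with no evident relation to diagrams. The key step is a single positive network in which any signed measure can be converted into a combination of diagrams, in a way that respects reindexing and extension.

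**Lemma 6** *For every $\ell$ there are finite observable state spaces, positive base kernels $K^*$, a value $t^*$ of $T$, and linear maps $\rho:\mathcal M_\tau\to\mathcal D_\tau$ for all types $\tau$, such that:*

*(i) $\rho$ commutes with reindexing;*

*(ii) $\rho$ sends the point mass at $t^*$ to the diagram of type $T$ whose nodes are all fixed;*

*(iii) $\rho$ commutes with extension of any type that has at most $\ell$ slots.*

*Proof*: Put $g=\ell2^n$, $h=(g+2)!$ and $[h]=\{1,\dots,h\}$. By Lagrange interpolation, there are real numbers $\lambda_1,\dots,\lambda_{g+2}$ such that

$$\sum_{b=1}^{g+2}\lambda_b\,\phi(b)=\phi(0)\quad\text{for every polynomial }\phi\text{ of degree at most }g+1.\tag{11}$$

*The network.* We define the state spaces in topological order. Let $\mathcal Y_V$ be the set of configurations of $Op(V)$, which is a singleton if $Op(V)$ is empty. Let $\mathcal X_V=\mathcal Y_V\times[h]$, with one additional state $t^*_V$ if $V\in T$. Put $\gamma_V=1/2$ for $V\in T$, and $\gamma_V=0$ otherwise.

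Let $\Theta_V$ be the average of the identity matrix and the uniform stochastic matrix on $\mathcal Y_V$. It is positive and invertible, and the rows of its inverse sum to 1. For $p,q\in\mathcal Y_V$ and $i\in[h]$, define

$$K^*_V((q,i)|p)=(1-\gamma_V)\,\Theta_V(p,q)/h,\qquad K^*_V(t^*_V|p)=\gamma_V\ \text{ if }V\in T.$$

A *source* for $V$ is an element of $\mathcal Y_V$ or, if $V\in T$, the symbol $*$. For each $q\in\mathcal Y_V$, give the sources the signed weights

$$\nu_V(p'|q)=\frac{\Theta_V^{-1}(q,p')}{1-\gamma_V},\qquad \nu_V(*|q)=\frac{-\gamma_V}{1-\gamma_V}.$$

These weights sum to 1. For every source $\sigma$ and every $p\in\mathcal Y_V$,

$$\gamma_V\mathbf 1[\sigma=*]+(1-\gamma_V)\sum_q\Theta_V(p,q)\,\nu_V(\sigma|q)=\mathbf 1[\sigma=p].\tag{12}$$

*The map.* Make the following choices separately for each $V$ and each $q\in\mathcal Y_V$.

1. Choose $b\in\{1,\dots,g+2\}$ with weight $\lambda_b$.
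2. Choose uniformly a partition of $\{q\}\times[h]$ into cells of size $b$.
3. For each cell, choose a source $\sigma$ with weight $\nu_V(\sigma|q)$.

Let $\omega$ denote all the choices together, with weight equal to the product of the individual weights. We write $\mathbb E$ for the weighted sum over $\omega$. It is a finite sum, and the weights of each individual choice add up to 1.

Each $\omega$ maps states to the nodes of a DAG, again in topological order. The state $t^*_V$ and the states in cells with source $*$ go to the fixed node labelled $V$. A cell with source $p\in\mathcal Y_V$ becomes a random node of its own, whose parents are the nodes of the states listed in $p$.

For $x\in\mathcal X_\tau$, let $\Gamma_\omega(x)$ be the diagram that places each slot on the node of its state. Define $\rho$ on the point mass at $x$ to be $\mathbb E\,\Gamma_\omega(x)$, and extend linearly. Properties (i) and (ii) hold for each $\omega$, and hence for $\rho$.

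*Proof of (iii).* Fix $x\in\mathcal X_\tau$, where $\tau$ has at most $\ell$ slots. Consider an extension by $V$ whose designated slots have values $p\in\mathcal Y_V$. For a source $\sigma$, let $\Gamma_\omega(x)+\sigma$ be the diagram with one more slot. If $\sigma=*$, this slot is on the fixed node. Otherwise it is on a new random node whose parents are the nodes of the states listed in $\sigma$. Thus $\Gamma_\omega(x)+p$ is the extension of $\Gamma_\omega(x)$. We claim that, for every $q$,

$$\frac1h\sum_{i\in[h]}\mathbb E\,\Gamma_\omega\big(x,(q,i)\big)=\sum_\sigma\nu_V(\sigma|q)\ \mathbb E\big[\Gamma_\omega(x)+\sigma\big].\tag{13}$$

Fix all choices except those for $(V,q)$. Call a state *reached* if it is a coordinate of $x$, or if it is listed in the source of the cell of a reached state. The reached states of $V$ are determined by $x$ and the choices for later variables. There are at most $g$ of them, since each is obtained from a slot by following one directed path backwards.

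Let $J$ be the set of reached states in $\{q\}\times[h]$. The diagrams $\Gamma_\omega(x)$ and $\Gamma_\omega(x)+\sigma$ depend on the unfixed choices only through the partition induced on $J$ and the sources of the cells meeting $J$.

Given $b$, a specified induced partition with parts of sizes $n_1,\dots,n_e$ has probability

$$\phi(b)=\frac{\prod_{a=1}^{e}\big[(h-(a-1)b)\,(b-1)(b-2)\cdots(b-n_a+1)\big]}{h(h-1)\cdots(h-|J|+1)}.$$

To see this, place the elements of $J$ in distinct positions among $h$ positions arranged in groups of $b$. The expression is a polynomial in $b$ of degree at most $|J|\le g$.

A uniformly chosen state $(q,i)$ lies in each of the $e$ cells meeting $J$ with probability $b/h$. By (11), the total weight of the specified partition together with any one of these events is $\sum_b\lambda_b\,\phi(b)\,b/h=0$. The weight of that partition together with $(q,i)$ lying in a different cell is therefore $\sum_b\lambda_b\phi(b)$, which is the whole weight of the partition. In that case the source $\sigma$ of the new cell is chosen separately from the others, with weight $\nu_V(\sigma|q)$, and the resulting diagram is $\Gamma_\omega(x)+\sigma$. This proves (13).

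For $V\in T$, we also have $\Gamma_\omega(x,t^*_V)=\Gamma_\omega(x)+*$. Combining this with (13) and (12) gives

$$\sum_{a\in\mathcal X_V}K^*_V(a|p)\ \mathbb E\,\Gamma_\omega(x,a)=\mathbb E\big[\Gamma_\omega(x)+p\big].$$

This is (iii) for the point mass at $x$, and linearity finishes the proof. □

**Lemma 7** *If $P_T(S)$ is identifiable to order $k$, then $\mathcal L_k$ has a solution.*

*Proof*: Take the network of Lemma 6 with $\ell=nk$, and put $P^*=\prod_VK^*_V$. For each $s$, let $\psi_s$ be the function that Definition 2 provides for $(t^*,s)$. By Taylor's theorem, there are signed measures $\mu_j\in\mathcal M_{\tau_j}$ such that, for all $s$ and all distributions $P^*(1+R)$ near $P^*$,

$$\psi_s\big(P^*(1+R)\big)=\sum_{j<k}\langle\mu_j,\mathbf 1_s\otimes R^{\otimes j}\rangle+O(\max|R|^k).$$

Let $f=(f_B)$ be a sufficiently small element of $\bigoplus_B\mathcal W_B(K^*)$. For each $\varepsilon$, Lemma 3 gives an $\varepsilon$-weak model with moments $\varepsilon^{\|B\|}f_B$. In these models $R=O(\varepsilon)$, so the left side of (10) is $O(\varepsilon^k)$. The right side is a polynomial in $\varepsilon$, so its terms of degree less than $k$ vanish. Hence

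$$\sum_r\frac1{r!}\sum_{\mathbf B\text{ of length }r,\ \text{cost}<k}\big\langle\Lambda_{\mathbf B}(\mu),\ \mathbf 1_s\otimes f_{B_1}\otimes\dots\otimes f_{B_r}\big\rangle=0.$$

This polynomial identity in $f$ holds near zero. It therefore holds for all $f$, and separately in each degree $r$.

Replace $f_{B_i}$ by $f^{(i)}_{B_i}$ in the part of degree $r$. We obtain a multilinear form in $f^{(1)},\dots,f^{(r)}$ that vanishes on the diagonal. It is symmetric, because permuting a pattern permutes its groupings and the blocks of its target. So the form is zero. Taking each $f^{(i)}$ supported on a single cluster, we find that every pattern of cost less than $k$ satisfies

$$\big\langle\Lambda_{\mathbf B}(\mu),\ \mathbf 1_s\otimes f_1\otimes\dots\otimes f_r\big\rangle=0\quad\text{for all }s\text{ and all }f_i\in\mathcal W_{B_i}(K^*).$$

These test functions span the range of the adjoint of $\Pi=\prod_i\prod_{V\text{ head of }B_i}(I-E_{i,V})$. Therefore $\Pi\,\Lambda_{\mathbf B}(\mu)=0$.

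Put $d_j=\rho\mu_j$. The types $\tau_{\mathbf B}$ in question have at most $nk$ slots, so by Lemma 6, $\rho$ commutes with each $\alpha^*$ and each $E_{i,V}$. A nonzero target is built from the fixed nodes by $n-|T|$ extensions and one reindexing, so $\rho(ev_{K^*}e_{\mathbf B})=e_{\mathbf B}$. Applying $\rho$ now gives $\Pi\,\Lambda_{\mathbf B}(d)=0$.

Expand the product $\Pi$. Every term other than the identity produces barren diagrams. Thus $\Lambda_{\mathbf B}(d)$ is a combination of barren diagrams, and $d$ solves $\mathcal L_k$. □

We can now state the main result.

**Theorem 1** *For every causal graph $G$, all weights allowed in section two, all disjoint $T,S\subseteq N$ and every $k\ge1$, the following are equivalent.*

*(i) $P_T(S)$ is identifiable to order $k$ by smooth functions, in the sense of Definition 2.*

*(ii) The linear system $\mathcal L_k$ has a solution.*

*(iii) There are a resampling formula $d$ with rational coefficients, derivable at order $k$, and a constant $C$ such that $|\Psi_d(P)-P_t(s)|\le C\varepsilon^k$ for all finite state spaces, all $t,s,\varepsilon$ and all $\varepsilon$-weak models.*

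*Proof*: Lemma 7 shows that (i) implies (ii). A solvable linear system with integer entries has a rational solution, so (ii) implies (iii) by Lemma 5. Since $\Psi_d$ is smooth, (iii) implies (i). □

The constant in (iii) needs no lower bound on the probabilities. In particular, two $\varepsilon$-weak models with the same observed distribution have effects within $2C\varepsilon^k$ of each other.

## 6 Graphical Criteria

We first locate the do-calculus among the orders. The proof uses parity functions, as do the counterexamples of [Shpitser and Pearl, 2006]. In the constructions of this section, observable variables take values $\pm1$, and $\eta$ is the constant of Lemma 3 for $\delta=1/4$.

**Theorem 2** *If the do-calculus identifies $P_T(S)$, its order is infinite. Otherwise there is $c>0$ such that, for every $\varepsilon$, two $\varepsilon$-weak models have the same observed distribution and values of some $P_t(s)$ that differ by at least $c\,\varepsilon^{2w(N)}$. The order is then at most $2w(N)$. If $Ep(V)=Op(V)$ for all $V$, the exponent $2w(N)$ can be replaced by $w(F)$ for any hedge $(F',F)$.*

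*Proof*: The exact expression in the theorem of section three is smooth, which proves the first statement.

Otherwise there is a hedge $(F',F)$. The set $F$ meets $T$, since otherwise it would be a cluster in $D$ strictly containing the component $F'$. Let $H$ be the set of heads of $F'$. Every head of $F$ belongs to $H$.

For each $V\in D\setminus S$, choose $next(V)\in D$ having $V$ as an extended parent. Let $J$ be the smallest set that contains $H$ and is closed under $next$. For $V\in J$, let

$$\chi_V=x_V\prod_{V'\in J\setminus S,\ next(V')=V}x_{V'}.$$

Then $\chi:=\prod_{V\in J}\chi_V=\prod_{V\in J\cap S}x_V$ is a function of $x_S$.

For $V\in J\setminus H$, put $K_V=(1+\theta_V\chi_V)/2$ with $\theta_V=\varepsilon^{w(V)}/8$. Let all other kernels be uniform. The function $f=\prod_{V\in H}\chi_V$ depends only on $H\cup Ep(H)$ and contains each variable of $H$ exactly once. So $f\in\mathcal W_{F'}(K)\cap\mathcal W_F(K)$.

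Put $\gamma=\eta\varepsilon^{w(F)}$. Lemma 3 gives two $\varepsilon$-weak models. In the first, all cluster moments are zero. In the second, $m_{F'}=\gamma f$, $m_F=-\gamma f$, and the other cluster moments are zero.

Since $F'$ and $F$ overlap, (6) gives $P=\prod_VK_V$ in both models. Since $F$ meets $T$ and $F'$ does not, $Q[N\setminus T]$ has the additional factor $1+\gamma f$ in the second model.

Under $K$, each $\chi_V$ with $V\in J\setminus H$ has conditional mean $\theta_V$ given the earlier variables. Also $f\chi=\prod_{V\in J\setminus H}\chi_V$. The two post-intervention means of $\chi$ therefore differ by $\gamma\prod_{V\in J\setminus H}\theta_V$, which is at least a constant times $\varepsilon^{2w(N)}$.

If $Ep=Op$, the $K_V$ are base kernels, and we may take $\theta_V=1/2$ instead. □

Theorems 1 and 2 show that the following procedure terminates and is correct. Note that $\mathcal L_1$ is always solved by $d_0=e_\emptyset$.

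**Algorithm Order**

INPUT: a causal graph $G$, weights $w$, and disjoint sets $T,S\subseteq N$

OUTPUT: the order of $P_T(S)$ and a formula attaining it

1. Run the exact identification algorithm. If it succeeds, output $\infty$ and its expression.
2. Otherwise, find the largest $k\le2w(N)$ for which $\mathcal L_k$ has a solution $d$.
3. Output $k$ and $\Psi_d$.

For the rest of this section, assume that $w\equiv1$ and that no unobservable node has an observable parent. Then $Ep=Op$. Order three, where the leading confounding bias disappears, can be read from the graph.

**Definition 6** A *fan* is a directed path $V_0\to V_1\to\dots\to V_p\to V$ with $p\ge0$, such that $V_0\in T$, all its other nodes are in $D$, and each of $V_0,\dots,V_p$ is linked to $V$.

Fans can be detected by one reachability search for each $V\in D$.

Fix a topological order of $N$. For $V\in D$, let $L(V)$ be the set of earlier variables linked to $V$. Let $L_1(V)$ consist of those members of $L(V)$ that have a directed path to $V$ inside $L(V)\cup\{V\}$, and let $L_2(V)=L(V)\setminus L_1(V)$. Write $\hat E$ for averaging with the observed kernels. For $Z\in L_2(V)$, let $Z_1<\dots<Z_a$ be the members of $L_2(V)$ after $Z$, and put

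$$\Delta_{Z,V}=(I-\hat E_Z)\,\hat E_{Z_1}\cdots\hat E_{Z_a},\qquad q_V=\Big(I-\sum_{Z\in L_2(V)\setminus D}\Delta_{Z,V}\Big)P(x_V|x_{<V}).$$

**Theorem 3** *Let $w\equiv1$, and suppose that no unobservable node has an observable parent. If there is no fan, then every $\varepsilon$-weak model satisfies*

$$P_t(s)=\sum_{x_{D\setminus S}}\ \prod_{V\in D}q_V+O(\varepsilon^3).\tag{14}$$

*Here $x_T=t$, $x_S=s$, the variables outside $D\cup T$ take arbitrary values, and the constant depends only on $n$. If there is a fan, the order is exactly 2, and no function of $P$ has worst-case error $o(\varepsilon^2)$.*

*Proof*: Use the base kernels $K_V=Q[\{V\}]$. Then $|\xi_V|\le\varepsilon$, and the singleton moments vanish. By (6),

$$Q[A]=\prod_{V\in A}K_V\Big(1+\sum_{\text{linked pairs }\{Z,Z'\}\subseteq A}m_{\{Z,Z'\}}+O(\varepsilon^3)\Big),\tag{15}$$

and the bracket lies between $2^{-n}$ and $2^n$. Dividing (15) for two consecutive initial segments of the order gives

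$$P(x_V|x_{<V})=K_V\Big(1+\sum_{Z\in L(V)}m_{\{Z,V\}}+O(\varepsilon^3)\Big),\tag{16}$$

where $L(V)$ has the same meaning for every $V\in N$. Hence $\hat K_V=K_V(1+O(\varepsilon^2))$. So $\sum_{x_{D\setminus S}}\prod_{V\in D}\hat K_V$ always has error $O(\varepsilon^2)$.

Suppose there is no fan, and let $V\in D$. Then $L_1(V)\subseteq D$. Otherwise, on a path to $V$ inside $L(V)\cup\{V\}$, the last node outside $D$ would belong to $T$ and would begin a fan.

No member of $L_2(V)$ is a parent of $V$ or of a member of $L_1(V)$. So $K_V$ involves no variable of $L_2(V)$. It passes through $\Delta_{Z,V}$ as a constant factor, and $\Delta_{Z,V}K_V=0$.

For the moment, use $E$ in place of $\hat E$, and apply $\Delta_{Z,V}$ to $m_{\{Z',V\}}$. There are three cases.

- If $Z'\in L_1(V)$, or if $Z'\in L_2(V)$ precedes $Z$, the function involves none of the averaged variables. The result is 0.
- If $Z'\in L_2(V)$ follows $Z$, the averages over variables later than $Z'$ leave the function unchanged. Then $E_{Z'}$ annihilates it, because $Z'$ is a head of $\{Z',V\}$.
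- If $Z'=Z$, the later averages leave the function unchanged and $E_Z$ annihilates it. The result is $m_{\{Z,V\}}$.

Returning to $\hat E$ changes these results by $O(\varepsilon^4)$. So $q_V$ equals the right side of (16) with $L(V)\cap D$ in place of $L(V)$. Multiplying over $V\in D$ and using (15), we get $\prod_{V\in D}q_V=Q[D]+O(\varepsilon^3)\prod_{V\in D}K_V$. Summation gives (14).

Now suppose there is a fan. Choose a directed path in $D$ from $V$ to a variable of $S$. Give each of $V_1,\dots,V_p$, and each node after $V$ on this path, the base kernel with conditional mean equal to half the value of its predecessor. Let all other kernels be uniform. Put $z_0=x_{V_0}$ and $z_i=x_{V_i}-x_{V_{i-1}}/2$, so that $\sum_{i=0}^p2^{i-p}z_i=x_{V_p}$. With $\gamma=\eta\varepsilon^2/2$, set

$$m_{\{V_i,V\}}=\gamma\,2^{i-p}z_i\,x_V\quad(0\le i\le p),\qquad m_{\{V\}}=-\gamma\,x_{V_p}x_V,$$

and let the other cluster moments be zero. Each function lies in the required space $\mathcal W_B(K)$, so Lemma 3 gives an $\varepsilon$-weak model.

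All these clusters contain $V$, and their moments sum to zero. So $P$ is the same as in the model whose cluster moments all vanish. Intervention removes only the term $i=0$. This changes the mean of $x_V$ by $\gamma2^{-p}$ in absolute value, and changes the mean at the end of the path to $S$ by at least $\gamma2^{-n}$. □

We close the section with three examples. In each, $T=\{X\}$, $S=\{Y\}$, and every link comes from its own unobservable root.

*Example 1.* The graph in the introduction has no fan, because $W$ is not linked to $Y$. Here $L_2(Y)=\{X,Z\}$, and (14) becomes (1). The hedge $\{Z,Y\}\subsetneq\{X,Z,Y\}$ and Theorem 2 show that the exponent 3 is optimal.

*Example 2.* Every integer $k\ge2$ is the order of some effect. Take $X\to Y$ and $Z_i\to Y$ for $1\le i\le k-2$, with links forming the path $X,Z_1,\dots,Z_{k-2},Y$. The hedge $(N\setminus\{X\},N)$ bounds the order by $k$.

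Write $\Xi(A)=\sum_{A'\subseteq A}m_{A'}$, with moments relative to $\hat K$. Then

$$\frac{P(z)P(y|x,z)}{Q[N\setminus\{X\}]}=\frac{\Xi(N)\,\Xi(N\setminus\{X,Y\})}{\Xi(N\setminus\{Y\})\,\Xi(N\setminus\{X\})}.$$

Expand the numerator and denominator into terms $m_Am_{A'}$. If $|A|+|A'|<k$, no component of $A\cup A'$ contains both $X$ and $Y$. Exchange the parts of $A$ and $A'$ that lie in the component containing $Y$, if there is one. This preserves the value of the term and matches the terms of the numerator with those of the denominator. The denominator is at least $4^{-n}$, so the ratio is $1+O(\varepsilon^k)$. Adjustment for the $Z_i$ therefore attains order $k$.

*Example 3.* The order is not determined by the size of the smallest hedge. Take $Z_0\to\dots\to Z_p\to X\to Y$ with $p\ge1$. Link every $Z_i$ to $Y$, and link $Z_0$ to $X$. The only hedge has all $p+3$ variables. There is no fan, so the order is at least 3.

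Give $Z_1,\dots,Z_p$ the kernels used along the fan above, define $z_i$ in the same way, and let the other kernels be uniform. With $\gamma=\eta\varepsilon^3/2$, take as the only nonzero cluster moments

$$m_{\{Y,Z_0,Z_i\}}=\gamma2^{i-p}x_{Z_0}z_ix_Y\ \ (1\le i\le p),\qquad m_{\{Y,Z_0,X\}}=-\gamma x_{Z_0}x_{Z_p}x_Y,\qquad m_{\{Y\}}=\gamma2^{-p}x_Y.$$

Lemma 3 applies. All these clusters contain $Y$, and the moments sum to zero, so $P$ is unchanged. But $P_x(y)=Q[\{Y\}]$ changes by $\gamma2^{-p-1}$. The order is exactly 3 for every $p$.

## 7 Conclusion

For finite causal Bayesian networks with weak confounding in the sense of Definition 1, we have shown that resampling formulas are complete for smooth approximate identification. Any order of accuracy that smooth functions can reach on all state spaces is reached by one derivable formula. The best order can be computed from the graph, and the effects identified by Pearl's three rules are exactly those of infinite order.

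Three questions remain open. The systems $\mathcal L_k$ are very large, and we have an efficient test for a finite order only in the setting of Theorem 3. We do not know whether a non-smooth function can exceed the order of Definition 2, although Theorems 2 and 3 limit what any function can do. Finally, our model does not allow two linked variables both to depend strongly on their hidden causes.
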